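# A Sharp Céa-Falk Error Estimate for the p-Laplacian Obstacle Problem with Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Céa-Falk estimate with a corrector for variational inequalities of the second kind. We apply it to linear finite elements on quasi-uniform meshes for the plane $p$-Laplacian, $p>2$, with a boundary obstacle and friction. If the solution and the obstacle belong to $W^{2,p}$, the error in $W^{1,p}$ has every order less than $4(p-1)/p^2$. For $2<p\le4$ this exponent is optimal in the worst case. Without a zero-order term the order exceeds $1/3$ for all $p>2$.

## 1. Introduction

Céa's lemma [2] bounds the error of a Galerkin method by an approximation error. For variational inequalities Falk's estimate [6] plays the same role, at the price of additional consistency terms. Ovcharova [14] carried this estimate over to strongly monotone inequalities of the second kind. She applied it to the $p$-Laplacian, $p>2$, on a polygon, with a boundary obstacle $\chi$ and a friction functional discretized by the trapezoidal rule. For $u\in W^{2,p}$ and $\chi\in H^2$ her result is $\|u-u_h\|_{1,p}=O(h^{1/(2p)})$.

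Better orders are known for related problems. For the $p$-Laplace equation, the order $1/(p-1)$ of Glowinski and Marrocco [8] was raised to $2/p$, see Chow [3]. The order $2/p$ also follows from first-order estimates in the quasi-norm of Barrett and Liu [1, 4], a technique which was extended to variational inequalities in [11]. Nonlinear transmission problems with friction are treated in [7]. For the linear frictionless Signorini problem, Drouet and Hild [5] obtained the optimal order without assumptions on the contact set.

In this paper we study the problem of [14] on quasi-uniform meshes. Under the regularity assumed there we first obtain the order $2/p$ (Theorem 3.2). Our main result goes beyond this order. If $u,\chi\in W^{2,q}$ with $p\le q<\infty$, and $q'=q/(q-1)$, then for every $\varepsilon>0$
$$\|u-u_h\|_{1,p}\le C_\varepsilon h^{\alpha-\varepsilon},\qquad \alpha=\min\Big\{1,\frac4{pq'}\Big\}>\frac2p$$
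(Theorem 5.2). We assume neither convexity of the polygon, nor a lower bound for $|\nabla u|$, nor any structure of the contact and stick sets. For $2<p\le4$ no larger exponent holds uniformly for bounded $W^{2,q}$ norms (Theorem 6.1). For example, if $p=q=3$, the exact exponent is $8/9$, compared with $1/6$ in [14]. For $p\ge4$ and without zero-order term we prove a second estimate, whose exponent is always larger than $1/3$ (Theorem 5.3). We do not claim optimality for $p>4$.

The idea is to rewrite contact and friction as a linear nodal term with unknown nonnegative coefficients. We then compare $u_h$ with a corrected interpolate whose residual is of higher order. The corrector is controlled by maximum norm estimates in the spirit of Schatz [16] (see [10] for Neumann conditions), which here have to be uniform in the unknown coefficients.

## 2. The abstract error estimate with a corrector

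Let $V$ be a normed space, $K\subseteq V$ convex, $A:V\to V^*$, $f\in V^*$, and $j$ a convex functional. Let $u\in K$ satisfy
$$\langle Au-f,v-u\rangle+j(v)-j(u)\ge0\quad\forall v\in K.\tag{1}$$
Let $V_h\subset V$ have a finite basis $\{\varphi_z\}$, with coordinates $v(z)$, and let $u_h\in K_h\subseteq V_h$ satisfy
$$\langle Au_h-f,v-u_h\rangle+j_h(v)-j_h(u_h)\ge0\quad\forall v\in K_h.\tag{2}$$
We put $\lambda_z=\langle f-Au,\varphi_z\rangle$ and make two assumptions.

(i1) The sum of $j_h$ and the indicator function of $K_h$ equals $\sum_z\beta_z(v(z))$, with proper, convex, lower semicontinuous functions $\beta_z$.

(i2) An element $w_h\in V_h$ and numbers $\tilde\lambda_z\in\partial\beta_z(w_h(z))$ are given.

For a family $c=(c_z)$ in $[0,\infty]$ we write
$$S_c=\operatorname{span}\{\varphi_z:c_z<\infty\},\qquad c(v,w)=\sum_{c_z<\infty}c_zv(z)w(z).$$

**Theorem 2.1.** *Under (i1) and (i2),*
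$$\langle Au-Au_h,u-u_h\rangle\le\langle Au-Au_h,u-w_h\rangle+\sum_z(\lambda_z-\tilde\lambda_z)(u_h-w_h)(z).\tag{3}$$
*If $\tilde\lambda_z=\lambda_z$ for all $z$, there is a family $c$ such that $u_h-w_h\in S_c$ and*
$$\langle Au_h-Au,v\rangle+c(u_h-w_h,v)=0\quad\forall v\in S_c.\tag{4}$$
*In this case, for every $y\in S_c$, the elements $\tilde u=w_h+y$ and $e=u_h-\tilde u$ satisfy*
$$\langle Au_h-A\tilde u,e\rangle+c(e,e)=-\langle A\tilde u-Au,e\rangle-c(y,e).\tag{5}$$

**Proof.** By (2) and (i1), $\mu_z:=\langle f-Au_h,\varphi_z\rangle\in\partial\beta_z(u_h(z))$. With $d=u_h-w_h$, monotonicity gives $(\mu_z-\tilde\lambda_z)d(z)\ge0$. Since $\langle Au_h-Au,\varphi_z\rangle=\lambda_z-\mu_z$, (3) follows. For (4), take $c_z=(\mu_z-\lambda_z)/d(z)$ if $d(z)\ne0$, and $c_z=\infty$ otherwise. The choice $v=e$ gives (5). □

## 3. Application to an obstacle problem with friction

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain. Its boundary is divided into parts $\Gamma_u\neq\emptyset$, $\Gamma_c$, $\Gamma_F$, each a finite union of segments. Let $p>2$, $\rho\ge0$, $\sigma(\xi)=|\xi|^{p-2}\xi$, and
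$$V=\{v\in W^{1,p}(\Omega):v=0\text{ on }\Gamma_u\},\qquad K=\{v\in V:v\ge\chi\text{ on }\Gamma_c\},$$
$$\langle Au,v\rangle=\int_\Omega\sigma(\nabla u)\cdot\nabla v+\rho|u|^{p-2}uv,\quad j(v)=\int_{\Gamma_c}g|v|,\quad\langle f,v\rangle=\int_\Omega f_0v+\int_{\Gamma_F}f_1v.$$
Here $f_0,f_1$ are square integrable, $g\ge0$ is piecewise constant, and $\chi\in H^2(\Omega)$ with $\chi\le0$ on $\Gamma_c$. We recall from [1] that, for vectors and for scalars,
$$\begin{aligned}(\sigma(\xi+\xi')-\sigma(\xi))\cdot\xi'&\gtrsim|\xi|^{p-2}|\xi'|^2+|\xi'|^p,\\|\sigma(\xi+\xi')-\sigma(\xi)|&\lesssim|\xi|^{p-2}|\xi'|+|\xi'|^{p-1}.\end{aligned}\tag{6}$$

The triangulations are shape regular and quasi-uniform, with maximal diameter $h$. They resolve the boundary parts and the jumps of $g$. Let $S_h$ be the space of continuous piecewise linear functions, with nodal basis $\varphi_z$ and interpolation operator $\pi_h$. We take
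$$V_h=S_h\cap V,\quad K_h=\{v\in V_h:v\ge\chi\text{ at the nodes of }\overline\Gamma_c\},\quad j_h(v)=\int_{\Gamma_c}g\,\pi_h|v|.$$
For an edge $E\subset\overline\Gamma_c$ and $x\in E$, let $\beta_E(x,t)=g_{|E}|t|$ if $t\ge\chi(x)$, and $+\infty$ otherwise. Then (i1) holds with $\beta_z=\sum_{E\ni z}\frac12|E|\,\beta_E(z,\cdot)$.

Constants hidden in $\lesssim$ may depend on the geometry, the mesh constants, $p,q,\rho$, and a bound for the assumed norms of $u$ and $\chi$. We write $X\lessapprox Y$ if, for every $\varepsilon>0$, we have $X\le C_\varepsilon h^{-\varepsilon}Y$ for all sufficiently small $h$. We put $L=|\log h|$.

Let $u\in W^{2,p}(\Omega)\subset C^1(\overline\Omega)$. Green's formula and (1) give $\langle f-Au,v\rangle=\int_{\Gamma_c}\lambda v$, where $\lambda=-\sigma(\nabla u)\cdot n$ is continuous on each edge. One-sided variations in (1) show that
$$\lambda\le g,\qquad\lambda=g\ \text{ if }u>0,\qquad\lambda\le-g\ \text{ if }u<0,\qquad\lambda\ge-g\ \text{ if }u>\chi.\tag{7}$$
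Equivalently, $\lambda(x)\in\partial\beta_E(x,u(x))$ for all $x\in E$. Denote by $o_z(v)$ the oscillation of $\nabla v$ on the triangles containing $z$.

**Lemma 3.1.** *(a) If $u,\chi\in W^{2,p}(\Omega)$, then (i2) holds with $\tilde\lambda_z=\lambda_z$ and some $w_h$ satisfying*
$$|w_h(z)-u(z)|\le h\,(o_z(u)+o_z(\chi))\quad\text{at all nodes.}\tag{8}$$
*(b) Let $u\in W^{2,p}(\Omega)$ and $\chi\in H^2(\Omega)$. Put $\tilde\lambda=\lambda$ on the edges where $\lambda<-g$ everywhere, and $\tilde\lambda=\max\{\lambda,-g\}$ on the others. Then (i2) holds with $\tilde\lambda_z=\int_{\Gamma_c}\tilde\lambda\varphi_z$ and $|w_h(z)-u(z)|\le h\,o_z(u)$.*

**Proof.** In case (a) put $\tilde\lambda=\lambda$. In both cases $\tilde\lambda$ is continuous on each edge and satisfies (7). Set $w_h(z)=u(z)$ unless $z\in\overline\Gamma_c\setminus\overline\Gamma_u$. For such a node and an edge $E\ni z$ in $\overline\Gamma_c$, let $m_E$ be the mean of $\tilde\lambda$ on $E$ with weight $\varphi_z$. We find $t_E$ with $m_E\in\partial\beta_E(z,t_E)$.

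- If $\tilde\lambda$ is constant on $E$, take $t_E=u(z)$.
- If it is not constant and $m_E>-g$, then $|m_E|<g$. Hence $|\tilde\lambda|<g$ and $u=0$ on a subinterval. There the tangential derivative of $u$ also vanishes, so $|u(z)|\le h\,o_z(u)$. Take $t_E=0$.
- If it is not constant and $m_E\le-g$, then $\tilde\lambda<-g$ and $u=\chi$ on a subinterval. Take $t_E=\chi(z)$. In case (a), $|t_E-u(z)|\le h\,o_z(u-\chi)$. In case (b), $u=\chi$ on all of $E$.

The convex function $\beta_E(z,t)-m_Et$ is minimal at $t_E$. The weighted sum of these functions is $\beta_z(t)-\tilde\lambda_zt$. It therefore has a minimizer in the convex hull of the $t_E$, which we take as $w_h(z)$. □

**Theorem 3.2.** *Let $u\in W^{2,p}(\Omega)$ and $\chi\in H^2(\Omega)$. Then $\langle Au-Au_h,u-u_h\rangle\lesssim h^2$, and hence $\|u-u_h\|_{1,p}\lesssim h^{2/p}$.*

**Proof.** We use (3) with Lemma 3.1(b). Morrey's and Hölder's inequalities give $\sum_zo_z(u)^2\lesssim1$. Thus $\|u-w_h\|_{1,2}\lesssim h$ and $\|u-w_h\|_{1,\infty}\lesssim1$. By (6) and Young's inequality, the first term on the right of (3) is at most half of the left side plus $Ch^2$.

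The sum in (3) is at most $\sum_z(\tilde\lambda_z-\lambda_z)(w_h-\chi)(z)$. We estimate it by weighing the size of the contact set, as in [5]. Let $E$ be an edge of a triangle $T$ with $\tilde\lambda\ne\lambda$, and let $I=\{x\in E:\lambda<-g\}$. Then $0\le\tilde\lambda-\lambda\le1_I\operatorname{osc}_E\lambda$.

The tangential derivative of $u-\chi$ vanishes on $I$. By the trace inequality it differs from a constant by at most $Ch^{1/2}|u-\chi|_{H^2(T)}$ in $L^2(E)$. Hence
$$\max_E|u-\chi|\lesssim h^{3/2}|I|^{-1/2}|u-\chi|_{H^2(T)}.$$
So the contribution of $E$ and its endpoint $z$ is $\lesssim h^2o_z(u)\big(o_z(u)+|u-\chi|_{H^2(T)}\big)$. These terms sum to $O(h^2)$. Now use (6) and Friedrichs' inequality. □

## 4. Maximum norm estimates for linear problems

Put $\Omega(x,r)=\Omega\cap B(x,r)$. There is $\kappa=\kappa(\Omega)\ge1$ such that for $x\in\overline\Omega$, $r\ge2h$ and $v\in S_h$,
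$$r^{-1}\|v-\bar v\|_{L^2(\Omega(x,r))}+\frac{\operatorname{osc}_{\Omega(x,r)}v}{\log(r/h)}\lesssim\|\nabla v\|_{L^2(\Omega(x,\kappa r))},\tag{9}$$
where $\bar v$ is the mean on $\Omega(x,r)$. The first bound is Poincaré's inequality. The second follows by comparing means on dyadic balls down to the scale $h$ and using an inverse estimate.

For a symmetric positive definite matrix field $M$, let $a_M(v,w)=\int_\Omega M\nabla v\cdot\nabla w$. From now on families $c$ are indexed by all nodes. Define $P_c\zeta\in S_c$ by
$$a_M(P_c\zeta-\zeta,v)+c(P_c\zeta,v)=0\quad\forall v\in S_c,$$
with zero mean if $c\equiv0$. Note that $P_c=P_cP_0$.

**Lemma 4.1.** *Let the eigenvalues of $M$ lie between $m/C_0$ and $C_0m$, where the weight $m>0$ satisfies*
$$\frac1{|\Omega(x,r)|}\int_{\Omega(x,r)}m\le C_0\operatorname*{ess\,inf}_{\Omega(x,r)}m\quad(x\in\overline\Omega,\ r\le Lh),\qquad\int_\Omega m\le C_0h^{-C_0}\operatorname*{ess\,inf}_\Omega m.\tag{10}$$
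*(a) Let $X\in S_h$, $\delta>0$ and $\min_{\overline\Omega}|X|\le\delta$. If $X(z)\,a_M(X,\varphi_z)\le0$ at every node with $|X(z)|>\delta$, then $\|X\|_\infty\lessapprox\delta$.*

*(b) $\|P_cv\|_\infty\lessapprox\operatorname{osc}_\Omega v$ for $v\in S_h$, uniformly in $c$.*

**Proof.** (a) We may take $\delta=1$. Let $Y\in S_h$ have the nodal values $\operatorname{sign}X(z)\,(|X(z)|-1)_+$. Then $a_M(X,\pi_h(\omega Y))\le0$ for every continuous $\omega\ge0$. Fix an integer $k\ge3$. For a triangle $T$ let $m_T$ be the mean of $m$, and put
$$o_T=\operatorname{osc}_TX,\qquad N_T=\max_T|Y|,\qquad E_T=m_TN_T^{2k}o_T^2.$$
We have $\operatorname{osc}_TY\le o_T$ and $|X-Y|\le1$.

*Step 1.* Following Moser's use of powers [12], take $\omega=Y^{2k}$. Call $T$ rough if $N_T\le K_0o_T$, where $K_0\ge2$. On the other triangles $\nabla Y=\nabla X$ and
$$\nabla\pi_h(Y^{2k+1})=(2k+1)N_T^{2k}\nabla X+O(N_T^{2k-1}o_T^2/h).$$
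For a large fixed $K_0$, their contributions are $\gtrsim E_T$. A rough triangle contributes $O(E_T)$. Hence
$$\sum_TE_T\lesssim\sum_{T\text{ rough}}E_T.\tag{11}$$

*Step 2.* Take $\omega=\eta^2$ with $\eta\ge0$ Lipschitz, and put $\eta_T=\max_T\eta$. On $T$,
$$\nabla\pi_h(\eta^2Y)=\eta_T^2\nabla Y+O(\eta_T\|\nabla\eta\|_{L^\infty(T)}N_T).\tag{12}$$
Since $\nabla Y=\nabla X+O(1/h)$, Young's inequality gives
$$\sum_Tm_T\eta_T^2o_T^2\lesssim\sum_Tm_T\big(h^2\|\nabla\eta\|_{L^\infty(T)}^2N_T^2+\eta_T^2\big).$$

Let $R$ be a large constant, and let $h$ be so small that $4\kappa R\le L$. Cover $\overline\Omega$ by balls $B=B(x,Rh)$, $x\in\overline\Omega$, such that the balls $B^*=B(x,4\kappa Rh)$ have overlap bounded independently of $R$. Put $N_B=\sup_{\Omega(x,4Rh)}|Y|$ and $m_B=\operatorname{ess\,inf}_{\Omega\cap B^*}m$.

We use two choices of $\eta$. The first is a cutoff between the radii $2Rh$ and $3Rh$. The second is $\min\{1,\log_+(Rh/|\cdot-x'|)/\log R\}$, where $x'\in T\cap B$. Applying (10), in the second case on dyadic balls about $x'$, we get
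$$\sum_{T\cap B\ne\emptyset}m_To_T^2\lesssim m_B(N_B^2+R^2),\qquad o_T^2\lesssim\frac{N_B^2}{\log R}+R^2\quad\text{if }T\cap B\ne\emptyset.$$
The constants do not depend on $R$.

*Step 3.* Suppose that $N_B\ge R^2$ and that a rough triangle meets $B$. All such triangles satisfy $N_T\lesssim N_B/\sqrt{\log R}$. For large $R$, the oscillation of $\pi_h|Y|^{k+1}$ on $\Omega(x,4Rh)$ is therefore at least $N_B^{k+1}/2$. By Step 2 and (9),
$$\sum_{\substack{T\text{ rough}\\T\cap B\ne\emptyset}}E_T\lesssim(\log R)^{-k}m_BN_B^{2k+2}\lesssim(\log R)^{2-k}\sum_{T\cap B^*\ne\emptyset}E_T.$$
Fix $R$ so large that these terms can be absorbed in (11). A ball with $N_B<R^2$ contributes at most $C(R)m_B$. Thus $\sum_TE_T\lesssim h^{-2}\int_\Omega m$, and so $\sum_TN_T^{2k}o_T^2\lesssim h^{-2-C_0}$.

On a triangle containing a point where $|X|\le1$, we have $N_T\le o_T$, hence $N_T^{k+1}\lesssim h^{-1-C_0/2}$. Applying (9) on all of $\Omega$ to $\pi_h|Y|^{k+1}$ gives $\|Y\|_\infty^{k+1}\lesssim Lh^{-1-C_0/2}$. Since $k$ is arbitrary, (a) follows.

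(b) Subtracting a constant, assume $\|v\|_\infty\le\delta:=\operatorname{osc}_\Omega v$, with $\delta>0$. The function $P_cv$ vanishes somewhere. This is clear if $c\equiv0$ or some $c_z=\infty$, and otherwise it follows from $c(P_cv,1)=0$.

Let $X=P_cv-v$. If $|X(z)|>\delta$, then $P_cv(z)$ is nonzero and has the sign of $X(z)$. So $c_z<\infty$ and $a_M(X,\varphi_z)=-c_zP_cv(z)$. Hence (a) applies. □

In the sequel $\gamma=1-2/q$ and $|||\zeta|||=\|\zeta\|_\infty+h\|\nabla\zeta\|_\infty$.

**Lemma 4.2.** *Let $M\in W^{1,q}(\Omega)$, $q>2$, have eigenvalues in $[1/C_0,C_0]$. Assume that, for some point $x_*$, we have $r^\gamma\|\nabla M\|_{L^q(\Omega(x,r))}\le C_0$ whenever $r\le|x-x_*|/2$. Then $\|P_c\zeta\|_\infty\lessapprox|||\zeta|||$ for Lipschitz functions $\zeta$, uniformly in $c$.*

**Proof.** By Lemma 4.1(b) it suffices to bound $\operatorname{osc}P_0\zeta$. Given $x_0,x_1\in\overline\Omega$, define $G\in S_h$ by $G(x_1)=0$ and $a_M(G,v)=v(x_0)-v(x_1)$ for $v\in S_h$. By (9), $\|\nabla G\|_2+\|G\|_\infty\lesssim L^2$. We have to estimate $a_M(G,\zeta)$.

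Let $\Sigma$ consist of $x_0,x_1,x_*$ and the corners of $\Omega$. Take a Whitney partition of unity on $\overline\Omega$ whose scales $r$ are small multiples of $h+\operatorname{dist}(\cdot,\Sigma)$. It has $O(L)$ members $\theta$, with $|D^i\theta|\lesssim r^{-i}$. We show that $|a_M(G,\theta\zeta)|\lesssim L^2|||\zeta|||$ for each of them. If $r\lesssim h$, this is the Cauchy-Schwarz inequality.

Otherwise the triangles meeting $\operatorname{supp}\theta$ lie in the closure of a domain $D\subset\Omega$ with $\operatorname{dist}(D,\Sigma)\ge2\operatorname{diam}D$. We can take $D$ similar, with ratio comparable to $r$, to a disc or to a fixed smooth domain with a flat boundary piece. Rescale to $r=1$, so that the mesh size is $h'=h/r$ and $M$ is bounded in $W^{1,q}(D)$. Write $\|\cdot\|$ for the norm of $H^1(D)$, put $b(v,w)=\int_DM\nabla v\cdot\nabla w+vw$, and define $U$ by
$$b(U,v)=\int_DGM\nabla\theta\cdot\nabla v+(\theta G-M\nabla G\cdot\nabla\theta)v\quad\forall v\in H^1(D).$$

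The classical $H^2$ estimate for the conormal problem [9, Chapter 2] gives $\|U\|_{H^2(D)}\lesssim\|G\|$. It holds for $W^{1,q}$ coefficients by approximation, because $\nabla M$ enters only through $\|G\nabla M\|_2\lesssim\|G\|$ and through $\||\nabla M||\nabla U|\|_2\le\epsilon\|U\|_{H^2(D)}+C_\epsilon\|U\|$.

The function $Z=\theta G-U$ satisfies $b(Z,v)=a_M(G,\theta v)$ for all $v\in H^1(D)$. Extend $U$ to $H^2(\mathbb R^2)$ and put $v_h=\pi_h(\theta G-U)$. Then $\|Z-v_h\|\lesssim h'\|G\|$. Since $a_M(G,\pi_h(\theta v_h))=0$, superapproximation [13] gives
$$|b(Z,v_h)|=|a_M(G,\theta v_h-\pi_h(\theta v_h))|\lesssim h'\|G\|\,\|v_h\|.$$
Coercivity now yields $\|Z\|\lesssim h'\|G\|$. Since $\|\zeta\|\lesssim|||\zeta|||/h'$, we conclude that $|a_M(G,\theta\zeta)|=|b(Z,\zeta)|\lesssim L^2|||\zeta|||$. □

## 5. The corrector and the asymptotic error estimates

Let $u,\chi\in W^{2,q}(\Omega)$ with $p\le q<\infty$, and extend them to $\mathbb R^2$. Put $H=|D^2u|+|D^2\chi|+1_\Omega$. By Morrey's inequality, the oscillations of $\nabla u$ and $\nabla\chi$ on a ball $B$ of radius $r$ are at most $C_1r^\gamma\|H\|_{L^q(B)}$.

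Consider the half-open dyadic squares $Q$ with sides $\ell_Q=2^ih\le1$, $i\ge0$, which contain a node. Choose a node $x_Q\in Q$ and put
$$B_Q=B(x_Q,12\kappa\ell_Q),\quad t_Q=|\nabla u(x_Q)|,\quad s_Q=\|H\|_{L^q(3B_Q)},\quad\delta_Q=h^{1+\gamma}s_Q.$$
Call $Q$ regular if $C_1(12\kappa\ell_Q)^\gamma\|H\|_{L^q(B_Q)}\le t_Q/2$. In that case $|\nabla u-\nabla u(x_Q)|\le t_Q/2$ on $B_Q$.

Let $\mathcal G$ consist of the maximal regular squares, and $\mathcal B$ of the squares of side $h$ not covered by them. These squares partition the nodes, and their balls $3B_Q$ have overlap $O(L)$.

For $Q\in\mathcal G\cup\mathcal B$ we have $\sup_{B_Q}|\nabla u|\lesssim\ell_Q^\gamma s_Q$. Indeed, either $Q$ or its parent is not regular, or else $\ell_Q>1/2$ and $s_Q\gtrsim1$. There are $O(\ell^{-2})$ squares of side $\ell$, and $\sum_{\ell_Q=\ell}s_Q^q\lesssim1$. Hölder's inequality therefore gives, for sums over $\mathcal G$,
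$$\sum_{\ell_Q=\ell}t_Q^{p-2}\delta_Q^2\lesssim\ell^p(h/\ell)^{4/q'},\qquad\sum_{\ell_Q=\ell}\delta_Q\lesssim(h/\ell)^{2/q'}.\tag{13}$$
In the same way, $\|\nabla u\|_{L^p(\Omega_0)}\lesssim h$ for $\Omega_0=\Omega\cap\bigcup_{\mathcal B}B_Q$.

Given a family $c$, let $c^Q$ agree with $c$ at the nodes in $B(x_Q,8\ell_Q)$ and vanish at the others.

**Lemma 5.1.** *Let $w_h\in V_h$ satisfy (8) and let $c$ be arbitrary. There is $y\in S_c$ such that $\tilde u=w_h+y$ satisfies*
$$\|u-\tilde u\|_\infty\lessapprox h^{2/q'},\qquad\|\nabla(u-\tilde u)\|_p\lessapprox h,\tag{14}$$
$$\int_\Omega(\sigma(\nabla\tilde u)-\sigma(\nabla u))\cdot\nabla v+c(y,v)=\sum_{Q\in\mathcal G}R_Q(v)+\int_\Omega\Phi_0\cdot\nabla v\quad\forall v\in S_c.\tag{15}$$
*Here $\|\Phi_0\|_{p'}\lessapprox h^{p-1}$, and the linear functionals $R_Q$ satisfy*
$$|R_Q(v)|^2\lessapprox t_Q^{p-2}\delta_Q^2\Big(\int_{\Omega\cap B_Q}|\nabla u|^{p-2}|\nabla v|^2+c^Q(v,v)\Big).\tag{16}$$
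*All bounds are uniform in $c$.*

**Proof.** Put $\zeta_z=\varphi_z(u-w_h)$ and $\zeta_Q=\sum_{z\in Q}\zeta_z$. By (8),
$$|||\zeta_z|||\lesssim\delta_z:=h^{1+\gamma}\|H\|_{L^q(B(z,2h))}.$$
Hölder's inequality gives $h^{2-p}\sum_z\delta_z^p\lesssim h^p$. For $Q\in\mathcal G$ it gives $\sum_{z\in Q}\delta_z^2\lesssim h^2t_Q^2$.

*Step 1: local correctors.* Fix $Q\in\mathcal G$. Write $\ell=\ell_Q$, $t=t_Q$, $\xi=\nabla u(x_Q)$ and $B^i=B(x_Q,i\ell)$, so that $\operatorname{supp}\zeta_Q\subset B^3$. Let
$$M=D\sigma\big(\xi+\eta_0(\nabla u-\xi)\big),$$
where the cutoff $\eta_0$ equals one on $B^6$ and is supported in $B_Q$. Then $t^{2-p}M$ is uniformly elliptic and constant outside $B_Q$, and its gradient has $L^q$ norm $\lesssim\ell^{-\gamma}$. Thus Lemma 4.2 applies with $x_*=x_Q$.

Put $Y=P_{c^Q}\zeta_Q$ and $y_Q=\pi_h(\eta Y)\in S_c$, where the cutoff $\eta$ equals one on $B^4$ and is supported in $B^5$. Then $\|Y\|_\infty\lessapprox\delta_Q$. Consider the linear map
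$$(b_z)_{z\in Q}\mapsto\nabla\pi_h\Big(\eta P_{c^Q}\sum_{z\in Q}b_z\zeta_z/\delta_z\Big).$$
By Lemma 4.2 and an inverse estimate, its norm from $\ell^\infty$ to $L^\infty$ is $\lessapprox h^{-1}$. By Lemma 4.2 and the energy estimate, its norm from $\ell^2$ to $L^2$ is $\lessapprox1$. With the Riesz-Thorin theorem, $\psi_Q=y_Q-\zeta_Q$ therefore satisfies
$$\|\nabla\psi_Q\|_\infty\lessapprox\delta_Q/h,\qquad\|\nabla\psi_Q\|_2\lessapprox ht,\qquad\|\nabla\psi_Q\|_p^p\lessapprox h^{2-p}\sum_{z\in Q}\delta_z^p.\tag{17}$$
For $Q\in\mathcal B$ put $y_Q=0$ and $\psi_Q=-\zeta_Q$. The last bound in (17) still holds. Let $y=\sum y_Q$. Then $\tilde u-u=\sum\psi_Q$, and (14) follows from the overlap bound.

*Step 2: the linear residual.* For $Q\in\mathcal G$ put $b=a_M+c^Q$, $Z=Y-y_Q$ and
$$r_Q(v)=\int_\Omega D\sigma(\nabla u)\nabla\psi_Q\cdot\nabla v+c^Q(y_Q,v).$$
Since $\psi_Q$ vanishes outside $B^6$, we have $r_Q(v)=-b(Z,v)$ for $v\in S_{c^Q}$.

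Test the equation for $Y$ with $\pi_h((1-\eta)^2Y)$, which vanishes on the support of $\zeta_Q$. The nodal term is $c^Q(Z,Z)$. Using (12) with $1-\eta$, we obtain $b(Z,Z)\lesssim t^{p-2}\|Y\|_\infty^2$.

For $v\in S_c$, the value $r_Q(v)$ does not change if $v$ is replaced by $\bar v+\pi_h(\eta_1(v-\bar v))\in S_{c^Q}$. Here $\eta_1$ is a cutoff between $B^8$ and $B^9$, and $\bar v$ is the mean on $\Omega\cap B^{10}$. By (9) and the Cauchy-Schwarz inequality, $r_Q$ satisfies (16).

*Step 3: the nonlinear remainder.* Let
$$\Phi=\sigma(\nabla\tilde u)-\sigma(\nabla u)-D\sigma(\nabla u)\sum_{\mathcal G}\nabla\psi_Q.$$
The first-order Taylor remainder of $\sigma$ at $\xi\neq0$, with increment $\xi'$, is $\lesssim|\xi|^{p-3}|\xi'|^2+|\xi'|^{p-1}$. We use this outside $\Omega_0$, and the growth of $\sigma$ and $D\sigma$ on $\Omega_0$. This gives
$$|\Phi|\lessapprox\sum_{\mathcal G}t_Q^{p-3}|\nabla\psi_Q|^2+\Big(1_{\Omega_0}|\nabla u|+\sum_{\mathcal G\cup\mathcal B}|\nabla\psi_Q|\Big)^{p-1}.$$
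Split $\Phi=\sum_{\mathcal G}\Phi_Q+\Phi_0$ in proportion to these terms. By (17), $\|\Phi_Q\|_2\lessapprox t_Q^{p-2}\delta_Q$ and $\|\Phi_0\|_{p'}\lessapprox h^{p-1}$. Hence $R_Q(v)=r_Q(v)+\int\Phi_Q\cdot\nabla v$ has the stated properties. □

We can now prove the main estimate.

**Theorem 5.2.** *Let $2<p\le q<\infty$, $\rho\ge0$ and $u,\chi\in W^{2,q}(\Omega)$. Then, for every $\varepsilon>0$ and all sufficiently small $h$,*
$$\|u-u_h\|_{1,p}\le C_\varepsilon h^{\alpha-\varepsilon},\qquad\alpha=\min\Big\{1,\frac4{pq'}\Big\}.$$
*In particular, $\alpha=4(p-1)/p^2$ if $q=p$.*

**Proof.** Take $w_h$ from Lemma 3.1(a) and $c$ from Theorem 2.1, with $c_z=\infty$ on $\overline\Gamma_u$. Take $y$ from Lemma 5.1. Put
$$\mathcal E(v)=\int_\Omega|\nabla u|^{p-2}|\nabla v|^2+|\nabla v|^p.$$
By (13), $\sum_{\mathcal G}t_Q^{p-2}\delta_Q^2\lessapprox h^{p\alpha}$. So the modulus of (15) is
$$\lessapprox h^{p\alpha/2}\big(\mathcal E(v)+c(v,v)\big)^{1/2}+h^{p-1}\mathcal E(v)^{1/p}.\tag{18}$$
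By (6) and Young's inequality,
$$\mathcal E(v)\lesssim\int_\Omega\big(\sigma(\nabla\tilde u+\nabla v)-\sigma(\nabla\tilde u)\big)\cdot\nabla v+\|\nabla(u-\tilde u)\|_p^p.\tag{19}$$

We insert these bounds, with $v=e$, in (5). By (6), the zero-order term on the right of (5) is at most the zero-order term on the left plus
$$C\int_\Omega|\tilde u|^{p-2}|u-\tilde u|^2+|u-\tilde u|^p\lessapprox h^{4/q'}.$$
Young's inequality gives $\mathcal E(e)\lessapprox h^{p\alpha}$. The assertion follows from (14) and Friedrichs' inequality. □

The exponent $\alpha$ tends to zero as $p\to\infty$. This can be avoided by estimating the effect of the large squares in the maximum norm.

**Theorem 5.3.** *Let $4\le p\le q<\infty$, $\rho=0$ and $u,\chi\in W^{2,q}(\Omega)$. Then*
$$\|u-u_h\|_{1,p}\lessapprox h^{\alpha_*},\qquad\alpha_*=\frac{2p+4-pq'}{2p-4+pq'}>\frac13.$$

**Proof.** We have $1/3<\alpha_*\le1$, since $4/p\le q'<1+4/p$. Put $s=h^{\alpha_*}$ and $\ell_0=h(hs)^{-q'/2}$, so that $\ell_0^p(hs)^2=s^p$. Let $\mathcal G_1=\{Q\in\mathcal G:\ell_Q>\ell_0\}$ and $\mathcal G_0=\mathcal G\setminus\mathcal G_1$. By (13),
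$$\sum_{\mathcal G_0}t_Q^{p-2}\delta_Q^2\lessapprox s^p,\qquad\sum_{\mathcal G_1}\delta_Q\lesssim hs.$$

Take $w_h$ and $c$ as before. Repeat the construction of Lemma 5.1, but with $c^Q\equiv0$ for $Q\in\mathcal G_1$. For these squares, $R_Q(v)$ depends only on $\nabla v$ in $B(x_Q,6\ell_Q)$, and (16) holds on all of $S_h$. Put $y^i=\sum_{\mathcal G_i}y_Q$. Then $y^0\in S_c$, $\|y^1\|_\infty\lessapprox hs$, and (14), (15) hold with $c(y^0,v)$ in place of $c(y,v)$.

Let $e=u_h-\tilde u$. Then $e+y^1\in S_c$, and (4) gives
$$a_{M_0}(e,v)+c(e+y^1,v)=-\sum_{\mathcal G}R_Q(v)-\int_\Omega\Phi_0\cdot\nabla v\quad\forall v\in S_c.\tag{20}$$
Here $M_0=\int_0^1D\sigma(\nabla\tilde u+\tau\nabla e)\,d\tau$ has eigenvalues comparable to $(|\nabla\tilde u|+|\nabla e|)^{p-2}$. By Theorem 5.2, $N:=\|\nabla e\|_p\lesssim1$.

We first enlarge $M_0$ so that Lemma 4.1 applies. The function $\omega(x)=\operatorname{osc}_{B(x,2Lh)}\nabla u$ satisfies $\|\omega\|_{L^p(\Omega)}\lesssim Lh$. For a constant $\vartheta\in(0,1)$ put
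$$m_0=\Big(\vartheta|\nabla e|^{p-2}+\big(h+\omega+|\nabla(u-\tilde u)|\big)^{p-2}\Big)1_\Omega.$$
Following Rubio de Francia [15], let $m_1=\sum_{i\ge0}(2\|\mathcal M\|)^{-i}\mathcal M^im_0$, where $\mathcal M$ is the uncentred maximal operator on $L^{p/(p-2)}(\mathbb R^2)$. Then
$$m_1\ge m_0,\qquad\|m_1\|_{p/(p-2)}\le2\|m_0\|_{p/(p-2)},\qquad\mathcal Mm_1\lesssim m_1.$$
Hence $m=|\nabla u|^{p-2}+m_1$ satisfies (10). The matrix $M=M_0+m_1I$ has eigenvalues between $m/C$ and $Cm/\vartheta$.

For $Q\in\mathcal G_1$, define $X_Q\in S_h$ by $a_M(X_Q,\cdot)=-R_Q$ on $S_h$ and $X_Q(x_Q)=0$. By (16), $\|\nabla X_Q\|_{L^2(\Omega\cap B_Q)}\lessapprox\delta_Q$. By (9), $|X_Q|\lessapprox\delta_Q$ on $\Omega(x_Q,8\ell_Q)$. At the nodes outside this ball, $a_M(X_Q,\varphi_z)=0$. Lemma 4.1(a) thus gives $\|X_Q\|_\infty\lessapprox\delta_Q$.

By Lemma 4.1(b), the function
$$e_1=P_c\Big(y^1+\sum_{\mathcal G_1}X_Q\Big)-y^1$$
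satisfies $\|e_1\|_\infty\lessapprox hs$, and hence $\|\nabla e_1\|_\infty\lessapprox s$. By (20), $e_0=e-e_1\in S_c$ solves
$$a_M(e_0,v)+c(e_0,v)=-\sum_{\mathcal G_0}R_Q(v)+\int_\Omega(m_1\nabla e-\Phi_0)\cdot\nabla v\quad\forall v\in S_c.$$
Taking $v=e_0$, we obtain
$$a_M(e_0,e_0)\le C\vartheta N^p+C_{\varepsilon,\vartheta}h^{-\varepsilon}(s^p+s^{p-1}N+s^{p-2}N^2).$$
On the other hand,
$$N^p\le2\int_\Omega|\nabla e|^{p-2}\big(|\nabla e_0|^2+|\nabla e_1|^2\big)\le Ca_M(e_0,e_0)+C_{\varepsilon,\vartheta}h^{-\varepsilon}s^2N^{p-2}.$$
The constants $C$ do not depend on $\vartheta$. Fixing $\vartheta$ small and using Young's inequality, we get $N\lessapprox s$. Together with (14) and Friedrichs' inequality this proves the theorem. □

## 6. Optimality of the order

Linear elements cannot in general converge with an order larger than one. So only the case $\alpha<1$ requires an example. This case includes $q=p$.

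**Theorem 6.1.** *Let $2<p\le4$, $p\le q<\infty$ and $\alpha=4/(pq')<1$. Let $\Omega=(0,1)^2$, $\Gamma_u=\{0\}\times(0,1)$, $\Gamma_c=\{1\}\times(0,1)$, $\rho=0$ and $g=1$. Take any family of meshes as in Section 3. For every $\varepsilon>0$ there is $C$ such that, for all sufficiently small $h$, there are data $f$ and $\chi\le0$, depending on $h$, with*
$$\|u\|_{2,q}+\|\chi\|_{2,q}\le C,\qquad\|u-u_h\|_{1,p}\ge C^{-1}h^{\alpha+\varepsilon}.$$

**Proof.** The obstacle will exert a small force between two nodes. The discrete problem misses this force and has to transmit it across a thin set on which $\nabla u=0$.

Choose $r>q$ with $4/(pr')<\min\{1,\alpha+\varepsilon\}$ and put $\delta=h^{2/r'}$. Let $N\ge12$ be a large multiple of $3$ such that $\nu=\log4/\log N$ satisfies
$$\nu<2/q-2/r,\qquad2(p-2)/r'<p-\nu.\tag{21}$$
This is possible because $p\le4$. Constants may now depend on $N$.

Put $b_k=N^{-k}$, $d_k=b_k/100$ and $J=N^2/3-2\ge N^2/4$. Let $n$ be the least integer with
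$$\omega:=(J^{-n}b_n^{p-2})^{1/p}\le\delta^{1-2/p}.$$
Then $\delta^{p-2}\lesssim\omega^p\le b_n^{p-\nu}$. By (21), $h\le d_n$ for small $h$.

*Step 1: two interlaced trees.* We define rectangles, called cells, and signed segments, called wires, of generations $0,\dots,n$. The cell of generation $0$ is $\overline\Omega$. Its wires are $\overline\Gamma_u$ (negative) and $\overline\Gamma_c$ (positive).

In suitable coordinates a cell of generation $k$ is $[0,b_k]\times[0,l_k]$, with $l_0=1$ and $l_k=b_{k-1}/3$ for $k\ge1$. Its two vertical sides lie on wires of generation $k$ with opposite signs. At the heights $ib_{k+1}$, $1\le i\le l_k/b_{k+1}-1$, insert horizontal wires of generation $k+1$. They extend over $[d_k/2,3b_k/4]$ for even $i$ and over $[b_k/4,b_k-d_k/2]$ for odd $i$. Their parents are the left and the right wire, respectively, and each inherits the sign of its parent.

The new cells are the rectangles over $[b_k/3,2b_k/3]$ between consecutive new wires. Each cell of generation $k\ge1$ thus contains $J$ new cells.

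For a wire $W$ of generation $k$, let $W^i$ be its closed $id_k$-neighbourhood in $\overline\Omega$ with respect to the maximum norm. For a new wire, $W^5$ lies in the interior of the cell in which it was inserted. The above distances then show that the sets $W^5$ of two distinct wires are disjoint unless one is the parent of the other.

*Step 2: the data.* Let $u^0(x_1)$ be smooth and convex with $u^0(0)=0$. Let its slope be $-2$ on $[0,d_0]$, $0$ on $[2d_0,1-2d_0]$, and $1$ on $[1-d_0,1]$. Then $u^0(1)<0$.

For a wire $W$ of generation $k\ge1$, let $u_W$ be $d_k$ times the signed distance to the line through $W$, multiplied by a cutoff between $W^1$ and $W^2$. Then $|\nabla u_W|\le Cd_k$ and $|D^2u_W|\le C$, with an absolute constant $C$.

Let $x_*$ be the midpoint of a mesh edge in $\Gamma_c$ near $(1,\frac12)$. For some fixed $r_0>0$, the disc $B(x_*,r_0h)$ contains no node. Fix $Z_0,Z_1\in C_0^\infty(B(0,r_0))$ with values in $[0,1]$, such that $Z_0(0)=1$ and $Z_1=1$ on $\operatorname{supp}Z_0$. Define
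$$u=u^0+\sum_Wu_W+\frac\delta h(x_1-1)Z_0\Big(\frac{x-x_*}h\Big),\qquad\chi=u^0(1)-h^{2/q'}\Big(1-Z_1\Big(\frac{x-x_*}h\Big)\Big).$$
Then $\|u\|_{2,r}+\|\chi\|_{2,q}\lesssim1$.

Moreover, $\nabla u=0$ outside the sets $W^2$, and $|\nabla u|\ge d_k/2$ on $W^1$ for each wire of generation $k$. To see the latter, differentiate in the direction normal to $W$. The parent contributes nothing, and the children contribute at most $Cd_k/N$. The gradient of the last term of $u$ tends to zero uniformly, and this term is supported where $u^0$ has slope one and all $u_W$ vanish.

On $\Gamma_c$ we have $u=u^0(1)\ge\chi$, and the normal component of $\sigma(\nabla u)$ is $1+\tau$. Here $\tau\ge0$, $\int_{\Gamma_c}\tau$ is comparable to $\delta$, and $u=\chi$ on $\operatorname{supp}\tau$. Put
$$\langle f,v\rangle=\langle Au,v\rangle-\int_{\Gamma_c}(1+\tau)v.$$
By Green's formula, $f$ has the required form. The left side of (1) equals $\int_{\Gamma_c}(v+|v|)+\tau(v-\chi)\ge0$. So $u$ is the exact solution.

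*Step 3: a trace inequality.* We claim that for $X\in V_h$,
$$\max_{\overline\Gamma_c}|X|\lesssim Lh^{-\nu/2}\mathcal E(X)^{1/2}+\omega\,\mathcal E(X)^{1/p}.\tag{22}$$
Let $X_W$ be the mean of $X$ on $W^1$. Let $\Delta_k$ be the average, over the cells of generation $k$, of the difference $X_{W_+}-X_{W_-}$ between their positive and negative wires.

The rectangles $W^1$ of a parent and a child overlap in a set of comparable measure. By Poincaré's inequality, the two means differ by at most a constant times the $L^2$ norm of $\nabla X$ on their union. Averaging and using the lower bound for $|\nabla u|$, we get
$$|\Delta_{k+1}-\Delta_k|^2\lesssim J^{-k}b_k^{2-p}\mathcal E(X)\le4^k\mathcal E(X)\le h^{-\nu}\mathcal E(X).$$
Here we used $p\le4$ again.

Morrey's inequality on the cells of generation $n-1$ and Hölder's inequality give $|\Delta_n|\lesssim\omega\|\nabla X\|_p$. Friedrichs' inequality and (9) on the two strips of generation $0$ give $\max_{\overline\Gamma_c}|X-\Delta_0|\lesssim L\,\mathcal E(X)^{1/2}$. Since $n\lesssim L$, (22) follows.

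*Step 4: the discrete solution.* Let $U\in V_h$ solve
$$\langle AU,v\rangle=\langle Au,v\rangle-\int_{\Gamma_c}\tau v\quad\forall v\in V_h.\tag{23}$$
Apply Lemma 5.1 with $r$ and $0$ in place of $q$ and $\chi$, with $w_h=\pi_hu$, and with $c_z=\infty$ on $\overline\Gamma_u$ and $c_z=0$ elsewhere. For $X=U-\tilde u$, estimates (18) and (19) yield
$$\mathcal E(X)\lessapprox\delta^2+\delta\max_{\overline\Gamma_c}|X|.$$
By (22) and Young's inequality, $\mathcal E(X)\lessapprox h^{-\nu}\delta^2$. Using (22) once more, together with (14), we find $\max_{\overline\Gamma_c}|U-u|\lessapprox h^{-\nu}\delta$.

By (21), this maximum is $o(h^{2/q'})$. Hence, for small $h$, $\chi<U<0$ at all nodes of $\overline\Gamma_c$. With $U$ in place of $u_h$, the left side of (2) equals $\int_{\Gamma_c}(v+\pi_h|v|)\ge0$. Therefore $U=u_h$.

*Step 5: the lower bound.* For each positive wire take a Lipschitz cutoff between $W^3$ and $W^4$, and let $\Theta$ be the maximum of these cutoffs. Then $\Theta=1$ on $W^3$ for positive wires, and $\Theta=0$ on $W^3$ for negative wires.

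Since $h\le d_n$, the function $\Theta_h=\pi_h\Theta\in V_h$ equals one on $\Gamma_c$, and $\nabla u=0$ wherever $\nabla\Theta_h\ne0$. Furthermore,
$$\|\nabla\Theta_h\|_p^p\lesssim\sum_{k\le n}J^kb_k^{2-p}\lesssim\omega^{-p}.$$
Taking $v=\Theta_h$ in (23), we obtain $\delta\lesssim\omega^{-1}\|\nabla(u-u_h)\|_p^{p-1}$. Consequently
$$\|\nabla(u-u_h)\|_p\gtrsim\delta^{2/p}=h^{4/(pr')}\ge h^{\alpha+\varepsilon}.\qquad\square$$

In these examples $\pi_hu\in K_h$ and $\|u-\pi_hu\|_{1,p}\lesssim h$. Thus, for $2<p\le4$, the error in $W^{1,p}$ is not bounded by a uniform multiple of the best approximation error from $K_h$.
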